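\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\SH}{\mathcal{SH}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\Uni}{\mathcal{U}}
\newcommand{\Rf}{\mathfrak{R}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\psh}{\mathsf{P}(\mathcal{SH})}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\pass}[1]{\rightsquigarrow_{#1}}

\title{A Short Proof of Semantic Equivalence for $\SH$\\ under a Corrected Categorical Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Duc and Brieulle describe the Description Logic $\SH$ by properties of arrows in two categories. Their central theorem states that an $\SH$ ontology, assumed to have an individual, has no model exactly when its minimal concept category has an arrow from an individual to $\bot$. We show that this theorem is false as printed, and give a short proof of a corrected version. First, an isomorphism in the definition has to be weakened to an arrow. The equivalence then holds for ontologies without role assertions, but one role assertion can break it. It holds with arbitrary role assertions if one also makes a finite case distinction on individuals, or instead adds the satisfaction operators of hybrid logic. The proof reads a model directly off the category: its elements are the non-initial objects that decide a certain finite set of concepts. No tableau and no earlier completeness theorem is used.
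\end{abstract}

\section{Introduction}\label{sec:intro}

Large biomedical ontologies are usually written in Description Logics (DLs) without negation, since negation makes reasoning intractable. To recover a weak form of negation, \citet{LB25} express the meaning of the DL $\SH$ in categorical language. Concepts become objects, inclusions become arrows, and each constructor is governed by several properties, which can be given up separately. The approach is justified by their semantic equivalence theorem \citep[Theorem~3]{LB25}:
\begin{equation}\label{eq:claim}
\Ont \text{ has no model}\iff
\text{the minimal concept category of $\Ont$ has an arrow } \{a\}\to\bot .
\end{equation}
Their argument introduces a universal tableau with blocking, trees of disjunctive choices, and ordinary tableaux extracted from the universal one. It shows that these tableaux are sound and complete, and then translates tableau steps into arrows.

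Our goal is to replace this argument with a direct one. Statement~\eqref{eq:claim} cannot be proved as printed, for two reasons. The properties relating $\exists$ and $\forall$ demand an isomorphism where only one arrow is sound (Example~\ref{ex:iso}). Once this is corrected, the properties are still unable to reason by cases about individuals linked by role assertions (Example~\ref{ex:loop}).

We therefore correct the isomorphism, and keep the two standing assumptions that there is an individual and that the dual of an existential restriction is an object. Theorem~\ref{thm:main} then gives the following.
\begin{itemize}
\item Statement~\eqref{eq:claim} holds for every $\SH$ ontology without role assertions.
\item An arbitrary $\SH$ ontology has no model iff each of finitely many explicit extensions, called its \emph{cases}, yields an arrow $\{a\}\to\bot$.
\item Statement~\eqref{eq:claim} holds for every $\SH$ ontology if the category also has objects $@_aC$, read ``$a$ is a $C$'', subject to the property $\Pp_@$ below.
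\end{itemize}

All three follow from one construction, which adapts the canonical model of modal logic. By distributivity, a non-initial object can be refined until it decides any given finite set of concepts. Such objects are the elements of the model. The successors required by existential restrictions are obtained by refining right projections of role objects that the category already contains.

Sections~\ref{sec:set} and~\ref{sec:cat} define the two semantics and give the counterexamples. Section~\ref{sec:equiv} proves the equivalence. Section~\ref{sec:rw} credits the ideas used, and Section~\ref{sec:conc} concludes.

\section{Set-theoretical Semantics of $\SH$}\label{sec:set}

Concepts are built from concept names, $\top$ and $\bot$ by $C\sqcap D$, $C\sqcup D$, $\neg C$, $\exists R.C$ and $\forall R.C$, where $R$ is a role name. An \emph{ontology} $\Ont$ consists of finitely many concept inclusions $C\sqsubseteq D$, role inclusions $P\sqsubseteq R$, transitivity axioms $S\circ S\sqsubseteq S$, concept assertions $C(a)$ and role assertions $R(a,b)$. Assertions are also written $\{a\}\sqsubseteq C$ and $\{(a,b)\}\sqsubseteq R$. As in \citet{LB25}, the set of individuals is non-empty; one can always add $\top(a)$. Below, $P,R,S,T$ range over the role names of $\Ont$, and $a,b$ over its individuals.

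An interpretation $\I$ has a non-empty domain $\Delta^\I$, and maps concept names to subsets, role names to binary relations and individuals to elements. The Boolean constructors denote the Boolean set operations. An element is in $(\exists R.C)^\I$ if some $R$-successor of it is in $C^\I$, and in $(\forall R.C)^\I$ if all are. Put $\{a\}^\I=\{a^\I\}$ and $\{(a,b)\}^\I=\{(a^\I,b^\I)\}$, and read $\circ$ as composition. Then $\I$ is a \emph{model} of $\Ont$ if $X^\I\subseteq Y^\I$ for each axiom $X\sqsubseteq Y$. An ontology with no model is \emph{set-theoretically inconsistent}.

Let $\sub(\Ont)$ be the set of $\SH$ concepts occurring in $\Ont$, including subconcepts. We use the finite sets
\[
\Fil=\{C,\neg C\mid C\in\sub(\Ont)\},\qquad
\Uni=\{\forall S.D\mid S \text{ a role name of }\Ont,\ D\in\Fil\}.
\]

\section{Categorical Semantics}\label{sec:cat}

We recall the definitions of \citet[Section~3]{LB25}, with one correction marked below. The \emph{role terms} are the role names, $\{(a,b)\}$, $S\circ S$, $\Rf_\bot$, $\Rf_\top$, and symbols $\Rf^{\mathcal C}_{\exists P.C}$, where $\mathcal C$ is a finite set of universal restrictions. The \emph{concept terms} are built like concepts, with additional atoms $\{a\}$, $p_l(\rho)$ and $p_r(\rho)$ for role terms $\rho$.

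A \emph{concept category} $\mathscr C_c$ is a preorder $\to$ on a set of concept terms, called its objects. A \emph{role category} $\mathscr C_r$ is a preorder on a set of role terms. We write $X\leftrightarrows Y$ if there are arrows both ways. Asserting an arrow includes asserting that its ends are objects, and concept subterms of objects are objects. Le Duc and Brieulle also pass freely between an object, such as $\neg\exists R.C$, and its negation normal form. From this convention we need only that $\forall R.\neg C$ is an object whenever $\exists R.C\in\sub(\Ont)$.

The following notation says what a universal restriction passes on to a $P$-successor:
\begin{align*}
\forall R.D&\pass{P} D &&\text{if } P\to R,\\
\forall R.D&\pass{P} \forall S.D &&\text{if } P\to S\to R \text{ and } S\circ S\to S.
\end{align*}
It lets us write the four properties on the interaction of $\exists$ and $\forall$ as two. The set $\psh$ consists of the following properties.

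\begin{description}
\item[$\Pp_{\mathsf r},\Pp_{\mathsf c}$:] Role names and all $\{(a,b)\}$ are role objects, $\Rf_\bot$ is initial and $\Rf_\top$ is terminal. Concept names and all $\{a\}$ are concept objects, $\bot$ is initial and $\top$ is terminal.
\item[$\Pp_{\mathsf f}$:] The maps $p_l,p_r\colon\mathscr C_r\to\mathscr C_c$ are functors (monotone maps) preserving initial and terminal objects. Moreover, $p_l(\rho)\to\bot$ iff $\rho\to\Rf_\bot$ iff $p_r(\rho)\to\bot$.
\item[$\Pp_\sqsubseteq$:] Each axiom $X\sqsubseteq Y$ of $\Ont$ gives an arrow $X\to Y$.
\item[$\Pp_\sqcap,\Pp_\sqcup$:] An object $C\sqcap D$ is a product (greatest lower bound) of $C$ and $D$. An object $C\sqcup D$ is a coproduct (least upper bound).
\item[$\Pp_\neg$:] For each object $C$, we have $C\sqcap\neg C\to\bot$ and $\top\to C\sqcup\neg C$. If $C\sqcap X\to\bot$, then $X\to\neg C$. If $\top\to C\sqcup X$, then $\neg C\to X$.
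\item[$\Pp_\sqcap^\sqcup$:] If $X\to C$ and $X\to D\sqcup E$, then $X\to(C\sqcap D)\sqcup(C\sqcap E)$.
\item[$\Pp_\exists^\Rf$:] For each object $\exists R.C$, the role $\rho=\Rf^\varnothing_{\exists R.C}$ satisfies $\rho\to R$, $p_l(\rho)\leftrightarrows\exists R.C$ and $p_r(\rho)\to C$.
\item[$\Pp_\exists$:] If $\exists R.C$ is an object, $\rho\to R$ and $p_r(\rho)\to C$, then $p_l(\rho)\to\exists R.C$.
\item[$\Pp_\forall^-$:] For each object $\forall R.C$, we have $\forall R.C\leftrightarrows\neg\exists R.\neg C$.
\item[$\Pp_\exists^\circ$:] If $X\to\exists S.C$, $C\to\exists S.D$ and $S\circ S\to S$, then $X\to\exists S.D$.
\item[$\Pp_\exists^\forall$:] If $X\to p_l(\Rf^{\mathcal C}_{\exists P.C})$, $X\to U$ and $U\pass{P}E$, then $\rho=\Rf^{\mathcal C\cup\{U\}}_{\exists P.C}$ satisfies
\[
\rho\to\Rf^{\mathcal C}_{\exists P.C},\qquad X\to p_l(\rho),\qquad p_r(\rho)\to E.
\]
\item[$\Pp_\exists^{\forall\mathsf I}$:] If $\{(a,b)\}\to P$, $\{a\}\to U$ and $U\pass{P}E$, then $\{b\}\to E$.
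\end{description}

\noindent\textbf{The correction.} In $\Pp_\exists^\forall$, the printed definition has $X\leftrightarrows p_l(\rho)$ where we have $X\to p_l(\rho)$. The forward arrow is the only one used in the translation of tableaux by \citet[Lemma~12]{LB25}.

\medskip
Each property requires certain objects and arrows to be present whenever certain others are. Closing under these requirements produces a least pair of categories.

\begin{definition}[Categorical consistency]
An ontology is \emph{categorically inconsistent} if its least pair of categories satisfying $\psh$ has an arrow $\{a\}\to\bot$ for some individual $a$. Otherwise it is \emph{categorically consistent}.
\end{definition}

\begin{example}[The printed isomorphism is unsound]\label{ex:iso}
Let $\Ont$ assert $\exists R.A$ and $\forall R.A$ of both $a$ and $b$, together with $B(a)$ and $(\neg B)(b)$. It has a model on $\{a,b\}$ in which $A$ and $R$ hold everywhere and $B$ holds only at $a$. The role $\rho=\Rf^{\{\forall R.A\}}_{\exists R.A}$ does not depend on $X$, as Le Duc and Brieulle state explicitly. The printed property, applied to $X=\{a\}$ and to $X=\{b\}$, thus gives $\{a\}\leftrightarrows p_l(\rho)\leftrightarrows\{b\}$. Hence $\{a\}\to B\sqcap\neg B\to\bot$.
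\end{example}

The corrected properties are sound, even if individuals denote sets. A \emph{loose model} of $\Ont$ is defined like a model, except that $\{a\}^\I$ may be any non-empty set, and $\{(a,b)\}^\I$ any relation with left projection $\{a\}^\I$ and right projection $\{b\}^\I$. Every model is a loose model.

\begin{lemma}\label{lem:sound}
An ontology with a loose model $\I$ is categorically consistent.
\end{lemma}
\begin{proof}
Interpret $p_l,p_r$ as the projections of a relation and $\Rf_\bot,\Rf_\top$ as the empty and full relations, and put
\[
(\Rf^{\mathcal C}_{\exists P.C})^\I=\{(x,y)\in P^\I\mid y\in C^\I \text{ and } x\in U^\I\text{ for all }U\in\mathcal C\}.
\]
Take all terms as objects, with $X\to Y$ iff $X^\I\subseteq Y^\I$. The properties up to $\Pp_\exists^\circ$ are immediate from the meaning of the constructors. For the last two, note that
\begin{equation}\label{eq:pass}
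U\pass{P}E,\quad x\in U^\I,\quad (x,y)\in P^\I\quad\text{imply}\quad y\in E^\I .
\end{equation}
Indeed, let $U=\forall R.D$. The first clause of $\pass{P}$ is clear. In the second, $(y,z)\in S^\I$ gives $(x,z)\in S^\I\subseteq R^\I$, so $z\in D^\I$.

In $\Pp_\exists^\forall$, the relation $\rho^\I$ consists of the pairs of $(\Rf^{\mathcal C}_{\exists P.C})^\I$ that start in $U^\I$. This gives the first two arrows, and \eqref{eq:pass} gives the third. In $\Pp_\exists^{\forall\mathsf I}$, each element of $\{b\}^\I$ is a $P$-successor of an element of $\{a\}^\I$, so \eqref{eq:pass} applies again. Our pair of categories therefore contains the least one, and it has no arrow $\{a\}\to\bot$.
\end{proof}

\begin{example}[One role assertion breaks completeness]\label{ex:loop}
Let
\[
\Ont=\{\ \exists R.A\sqsubseteq\neg A,\quad \exists R.\neg A\sqsubseteq A,\quad R(a,a)\ \}.
\]
The inclusions say that exactly one end of each $R$-edge is in $A$, so $\Ont$ has no model. However, it has the loose model
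\[
\Delta^\I=\{a\}^\I=\{0,1\},\qquad A^\I=\{0\},\qquad R^\I=\{(a,a)\}^\I=\{(0,1),(1,0)\}.
\]
By Lemma~\ref{lem:sound}, it is categorically consistent.
\end{example}

One could instead repair Example~\ref{ex:iso} by keeping the isomorphism and using a new role $\rho$ for each application of $\Pp_\exists^\forall$. Example~\ref{ex:loop} survives this choice: in Lemma~\ref{lem:sound}, interpret $\rho$ by the pairs of the previous role that start in $X^\I$. What $\psh$ lacks is that an individual lies wholly in $C$ or wholly in $\neg C$. We supply this in two alternative ways, outside and inside the category.

\begin{definition}[Cases]
A \emph{case} of $\Ont$ is obtained by adding one of the assertions $U(a)$ and $(\neg U)(a)$, for each $U\in\Uni$ and each individual $a$ that is the first argument of a role assertion of $\Ont$.
\end{definition}

\noindent\textbf{Satisfaction operator} $@_aC$. For the second way, we allow concept terms $@_aC$.

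\noindent\textit{Formal meaning.}
\begin{description}
\item[$\Pp_@$:] Each $@_a$ is a functor $\mathscr C_c\to\mathscr C_c$ that sends an object $C\sqcap D$ to a product of $@_aC$ and $@_aD$. For each object $C$,
\[
\top\to@_a\{a\},\qquad @_a\bot\to\bot,\qquad \neg@_aC\to@_a\neg C .
\]
If $\{(a,b)\}\to P$, $U$ is an object and $U\pass{P}E$, then $@_aU\to@_bE$.
\end{description}

\noindent\textit{Informal meaning.} The object $@_aC$ is the truth value of the assertion $C(a)$. Like the other properties, $\Pp_@$ is a closure condition, so a least pair of categories still exists.

\section{Semantic Equivalence}\label{sec:equiv}

\begin{theorem}[Semantic equivalence]\label{thm:main}
Let $\Ont$ be an $\SH$ ontology with at least one individual. Under the corrected semantics of Section~\ref{sec:cat}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Ont$ is set-theoretically inconsistent.
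\item[(b)] Every case of $\Ont$ is categorically inconsistent.
\item[(c)] The least pair of categories of $\Ont$ satisfying $\psh$ and $\Pp_@$ has an arrow $\{a\}\to\bot$ for some individual $a$.
\end{enumerate}
In particular, if $\Ont$ has no role assertions, then it is its own only case, and it is set-theoretically inconsistent iff it is categorically inconsistent.
\end{theorem}

The main task is to turn a category into a model. Fix any pair of categories satisfying $\psh$ for $\Ont$, possibly with terms $@_aC$. A concept object $X$ is \emph{non-initial} if $X\nrightarrow\bot$. It \emph{decides} $C$ if $X\to C$ or $X\to\neg C$.

\begin{lemma}\label{lem:split}
Let $X$ and $C$ be concept objects.
\begin{enumerate}
\item[(i)] If $X\to C$ and $X\to\neg C$, then $X\to\bot$.
\item[(ii)] Suppose $X\to C\sqcup D$, which always holds for $D=\neg C$. Then $X\sqcap C$ and $X\sqcap D$ are objects, and if both have an arrow to $Y$, so does $X$.
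\item[(iii)] If $X$ is non-initial and $\Gamma$ is a finite set of objects, then some non-initial $x\to X$ decides every member of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), we have $X\to C\sqcap\neg C\to\bot$. For (ii), $\Pp_\sqcap^\sqcup$ gives $X\to(X\sqcap C)\sqcup(X\sqcap D)$, and the target is a coproduct; also $X\to\top\to C\sqcup\neg C$. For (iii), take $C\in\Gamma$. By (ii) with $Y=\bot$, one of $X\sqcap C$ and $X\sqcap\neg C$ is non-initial. Replace $X$ by it and continue with the next member of $\Gamma$.
\end{proof}

\begin{definition}[Canonical interpretation]\label{def:can}
Let $\Sigma$ be the finite set of those concepts $D$, $\forall S.D$ and $\exists S.\neg D$, with $D\in\Fil$, that are objects. A \emph{point} is a non-initial object that decides every member of $\Sigma$. Let $\Delta^\I$ be the set of points, and put
\begin{align*}
A^\I&=\{x\mid x\to A\},\\
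P^\I&=\{(x,y)\mid y\to E\text{ whenever } U\in\Uni,\ x\to U\text{ and }U\pass{P}E\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:witness}
If $x$ is a point and $x\to\exists P.C$, then there is a point $y\to C$ with $(x,y)\in P^\I$.
\end{lemma}
\begin{proof}
List as $(U_1,E_1),\dots,(U_n,E_n)$ all pairs with $U_i\in\Uni$, $x\to U_i$ and $U_i\pass{P}E_i$. Put $\rho_i=\Rf^{\{U_1,\dots,U_i\}}_{\exists P.C}$. By $\Pp_\exists^\Rf$, we have $x\to p_l(\rho_0)$ and $p_r(\rho_0)\to C$. Applying $\Pp_\exists^\forall$ with $X=x$ for $i=1,\dots,n$ in turn gives
\[
\rho_i\to\rho_{i-1},\qquad x\to p_l(\rho_i),\qquad p_r(\rho_i)\to E_i .
\]
Since $p_r$ is a functor, $p_r(\rho_n)$ has arrows to $C$ and to every $E_i$. It is non-initial, as otherwise $\Pp_{\mathsf f}$ would give $x\to p_l(\rho_n)\to\bot$. By Lemma~\ref{lem:split}(iii) there is a point $y\to p_r(\rho_n)$, and this point is as required.
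\end{proof}

\begin{lemma}\label{lem:truth}
For every point $x$ and every $C\in\sub(\Ont)$, we have $x\in C^\I$ iff $x\to C$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split}(i), a point has an arrow to exactly one of $D$ and $\neg D$ for each $D\in\Sigma$. We argue by induction on the concept. This observation settles negation. Concept names, $\top$ and $\bot$ are immediate, and $\Pp_\sqcap$ settles conjunction.

\smallskip\noindent\textbf{Case $C\sqcup D$.} If $x\to C$ or $x\to D$, then $x\to C\sqcup D$. Otherwise $x\to\neg C$ and $x\to\neg D$. An arrow $x\to C\sqcup D$ would then give $x\to\bot$ by Lemma~\ref{lem:split}(ii), since $x\sqcap C$ and $x\sqcap D$ have arrows to $\bot$ by (i).

\smallskip\noindent For the two restrictions, observe that for each object $\forall R.D\in\Uni$,
\begin{align}
x\to\forall R.D&\quad\text{implies}\quad y\to D\text{ for every $R$-successor $y$ of $x$},\label{eq:box}\\
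x\nrightarrow\forall R.D&\quad\text{implies}\quad x\to\exists R.\neg D.\label{eq:dual}
\end{align}
Here \eqref{eq:box} holds because $\forall R.D\pass{R}D$. Implication~\eqref{eq:dual} holds by $\Pp_\forall^-$, because $x$ decides $\exists R.\neg D$.

\smallskip\noindent\textbf{Case $\forall R.C$.} If $x\to\forall R.C$, apply \eqref{eq:box}. Otherwise \eqref{eq:dual} and Lemma~\ref{lem:witness} give an $R$-successor $y\to\neg C$, and $y\notin C^\I$ by induction.

\smallskip\noindent\textbf{Case $\exists R.C$.} If $x\to\exists R.C$, apply Lemma~\ref{lem:witness}. Conversely, let $x$ have an $R$-successor $y\to C$. Then $x\nrightarrow\forall R.\neg C$ by \eqref{eq:box}, so $x\to\exists R.\neg\neg C$ by \eqref{eq:dual}. Now $\neg\neg C\sqcap C\to C$ and $\neg\neg C\sqcap\neg C\to\bot\to C$, so $\neg\neg C\to C$ by Lemma~\ref{lem:split}(ii). Thus $\Pp_\exists$ applies to $\rho=\Rf^\varnothing_{\exists R.\neg\neg C}$, and $x\to p_l(\rho)\to\exists R.C$.
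\end{proof}

\begin{lemma}\label{lem:model}
Suppose that a point $x_a\to\{a\}$ is given for each individual $a$, and that $(x_a,x_b)\in P^\I$ for each $P(a,b)\in\Ont$. Then $\I$, with $a^\I=x_a$, is a model of $\Ont$.
\end{lemma}
\begin{proof}
The domain is non-empty, and the role assertions hold, by hypothesis. Concept inclusions and concept assertions hold by $\Pp_\sqsubseteq$ and Lemma~\ref{lem:truth}. If $P\sqsubseteq R$ is an axiom, then $U\pass{R}E$ implies $U\pass{P}E$, so $P^\I\subseteq R^\I$.

Let $S\circ S\sqsubseteq S$ be an axiom and $(x,y),(y,z)\in S^\I$. Suppose $x\to U=\forall R.D\in\Uni$ and $U\pass{S}E$. If $E=D$ comes from the first clause of $\pass{S}$, put $U'=\forall S.D$. If $E=\forall T.D$ comes from the second, put $U'=E$. Either way, $U'\in\Uni$ and $U\pass{S}U'\pass{S}E$. Hence $y\to U'$ and then $z\to E$. This shows $(x,z)\in S^\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
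Suppose that $\Ont$ has a model $\mathcal J$. It satisfies some case of $\Ont$, so (b) fails by Lemma~\ref{lem:sound}. In the proof of that lemma, interpret $@_aC$ as $\Delta^{\mathcal J}$ if $a^{\mathcal J}\in C^{\mathcal J}$, and as $\varnothing$ otherwise. Then $\Pp_@$ holds too, its last clause by \eqref{eq:pass}. So (c) fails.

Suppose that (b) fails. Take the least pair of categories of a categorically consistent case; it also satisfies $\psh$ for $\Ont$. By Lemma~\ref{lem:split}(iii), choose a point $x_a\to\{a\}$ for each $a$. Let $P(a,b)\in\Ont$, $x_a\to U\in\Uni$ and $U\pass{P}E$. The case cannot contain $(\neg U)(a)$, since $x_a$ is non-initial. So it contains $U(a)$, and $\Pp_\exists^{\forall\mathsf I}$ gives $x_b\to\{b\}\to E$. Thus $(x_a,x_b)\in P^\I$, and $\Ont$ has a model by Lemma~\ref{lem:model}.

Suppose that (c) fails, and work in the pair of categories named there. Since $\{a\}\to\top$, the object $\top$ is non-initial. By Lemma~\ref{lem:split}(iii), some non-initial $w$ decides $@_aC$ for all $a$ and all $C\in\Sigma$. Put $C^a=C$ if $w\to@_aC$, and $C^a=\neg C$ otherwise. In both situations $w\to@_aC^a$. Let $x_a$ be the conjunction of $\{a\}$ and all $C^a$ with $C\in\Sigma$; it is an object by Lemma~\ref{lem:split}(ii). By $\Pp_@$ we have $w\to@_ax_a$. Hence $x_a$ is non-initial, as otherwise $w\to@_a\bot\to\bot$, and so $x_a$ is a point. If $P(a,b)\in\Ont$, $x_a\to U\in\Uni$ and $U\pass{P}E$, then
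\[
w\to@_ax_a\to@_aU\to@_bE .
\]
Thus $E\in\Sigma$ and $E^b=E$, which gives $x_b\to E$. Again $\Ont$ has a model by Lemma~\ref{lem:model}.
\end{proof}

\section{Related Work}\label{sec:rw}

\citet{L21} introduced the categorical semantics for $\mathcal{ALC}$, with an equivalence theorem for concept satisfiability, and \citet{BLV22} used it to define a sublogic of $\mathcal{ALC}$. Their ontologies have no assertions, so Example~\ref{ex:loop} does not concern them. The semantics for $\SH$ and the statement studied here are due to \citet{LB25}. Their tableau argument is the only earlier proof attempt for $\SH$ that we know of. Lemmas~\ref{lem:split}--\ref{lem:model} take the place of their Definitions~3--5, Claim~1 and Lemmas~9--12, including the appendix. Blocking is unnecessary because the model is not grown step by step. Paths are unnecessary because Definition~\ref{def:can] already gives transitive roles a transitive interpretation.

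The method is classical in modal logic, whose connection with DLs was established by \citet{S91}. Lemmas~\ref{lem:split}(iii), \ref{lem:witness} and~\ref{lem:truth} are versions of the Lindenbaum, existence and truth lemmas for canonical models \citep[Chapter~4]{BRV01}, whose algebraic form goes back to \citet{JT51}. Deciding only a finite set of formulas, in place of using ultrafilters, follows \citet{KP81}. The second clause of $\pass{P}$ is the propagation rule for transitive roles of \citet{HS99}. Our contribution to the proof is to run this method on the objects of the given categories, with the roles $\Rf^{\mathcal C}_{\exists P.C}$ supplying the existence lemma.

The treatment of individuals also uses known ideas. Cases are close to the precompletions of \citet{H96}. The operators $@_a$ and their laws come from hybrid logic, which \citet{AR02} relate to DL assertions. Example~\ref{ex:loop} rests on the familiar fact that an odd cycle has a two-colourable cover. Encodings of colourability, and the effect of unravelling assertions, are studied by \citet{LW17}.

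\section{Conclusion and Future Work}\label{sec:conc}

After one isomorphism is weakened, the categorical and set-theoretical semantics of $\SH$ agree on the consistency of ontologies without role assertions. With role assertions, they agree once cases or satisfaction operators are added, and Example~\ref{ex:loop} shows that some addition is needed.

We have not treated the tractability of the weakened logic $\mathcal{EL}^\rightarrow$ of \citet{LB25}, which rests on a separate counting argument. Its rules contain the isomorphism of Example~\ref{ex:iso} as well. It would be useful to determine how much of $\Pp_@$ can be added to a corrected $\mathcal{EL}^\rightarrow$ with polynomial-time reasoning.

\end{document}
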